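\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newcommand{\N}{\mathcal N}
\newcommand{\F}{\mathcal F}

\begin{document}

\title{\textbf{An Exact Robust Test for the Equality of Two Means\\
based on the Density Power Divergence}}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Basu, Mandal, Martin and Pardo (2015) introduced a robust two sample statistic
based on the density power divergence. They proved that it is asymptotically
$\chi^2(1)$ for two normal populations with a common variance and comparable
sample sizes. We construct a randomized counterpart whose null distribution is
\emph{exactly} $\chi^2(1)$, for all sample sizes, whenever the difference of two
observations from different samples is symmetric about zero. This allows unequal
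variances, arbitrary symmetric contamination, and arbitrary contamination shared
by the two populations. No asymptotic power is lost. In the original model the
two $p$-values differ in mean by $O(m^{-1/2}\log^{5/2}m)$, where $m$ is the
smaller sample size, and no test that is valid for all symmetric populations can
improve the exponent $1/2$. The construction recycles randomness: the noise in an
exact but inefficient test on one part of the data is replaced by the outcome of
the test on the remaining part.
\end{abstract}

\noindent\underline{\textbf{keywords and phrases}}: Behrens--Fisher Problem,
Density Power Divergence, Exact Test, Robustness.

\section{Introduction: Motivation and Background}

A comparison of two treatments should not be decided by a few aberrant
measurements, and the error rate reported with it should be correct. Let
$X_1,\dots,X_{n_1}$ and $Y_1,\dots,Y_{n_2}$ be independent samples from
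$\N(\mu_1,\sigma^2)$ and $\N(\mu_2,\sigma^2)$, and consider
\begin{equation}\label{H0}
H_0:\mu_1=\mu_2\quad\text{against}\quad H_1:\mu_1\ne\mu_2 .
\end{equation}
Basu et al.\ (2015) met the first requirement with a statistic $S_\gamma$ built on
the density power divergence (DPD) of Basu et al.\ (1998). It has tuning
parameters $\beta$ for the estimator and $\gamma$ for the divergence. Their main
result (their Theorem 3) is that $S_\gamma$ converges in law to $\chi^2(1)$ under
$H_0$, provided that $n_1/(n_1+n_2)\to w\in(0,1)$. This meets the second
requirement only in the limit, and only at the model.

\medskip\noindent\textbf{Example 1 (The level of the DPD test)}:
For $\beta=\gamma=0$ the statistic is $(n_1+n_2)/(n_1+n_2-2)$ times the square of
Student's statistic. With $n_1=n_2=5$ the nominal $5\%$ test has level about
$0.12$, even at the model. If the first variance is four times the second and
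$w=0.2$, the limit law is $2.125\,\chi^2(1)$ and the level tends to about $0.18$.
\medskip

The Wald-type tests of Ghosh et al.\ (2018) extend the DPD approach to general
parametric two sample problems with nuisance parameters, but their theory is again
asymptotic. The usual exact procedures rest on a group of invariances. Studentized
permutation tests are exact for identical populations and otherwise only
asymptotically valid (Chung and Romano, 2013). Sign changes applied to blocks of
observations are exact when both populations are symmetric (compare Canay et al.,
2017, and Toulis, 2019). A different route is to pair the observations, as in
Bartlett's solution of the Behrens--Fisher problem (see Scheff\'e, 1943). Schlag
(2008) combined random pairing with random rounding to binary data and obtained
exact nonparametric tests, but both operations add noise and reduce the power.

In this paper the null hypothesis is widened to
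\begin{equation}\label{Hs}
H_0^*:\quad\text{the observations are independent, and $X_i-Y_j$ is symmetric
about $0$ for all $i,j$.}
\end{equation}
It holds if all observations are symmetric about one point, whatever their scales
and tails. It holds if the two populations coincide, however skewed they are. It
also holds in cases with neither invariance, for instance when one population is
a skewed law and the other is that law convolved with symmetric noise. We construct
a statistic $S^*$ with two properties.
\begin{itemize}
\item Under $H_0^*$ it has exactly the $\chi^2(1)$ distribution, for all
$n_1,n_2$ (Theorem \ref{exact}).
\item In the model of Basu et al.\ it is asymptotically equivalent to $S_\gamma$,
for any allocation of the observations and at an essentially optimal rate
(Corollary \ref{model} and Theorem \ref{lower}).
\end{itemize}
Their limit theorem is a consequence. For normal populations with unequal
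variances, $S^*$ has at least the local power of the Wald-type DPD test. We know of
no earlier test that is exact on all of $H_0^*$ and equivalent to $S_\gamma$.

The idea is as follows. A randomized sign test on randomly paired observations from
one batch gives an exactly standard normal variable. This variable is close to
$\rho\zeta+\sqrt{1-\rho^2}\,N$, where $\zeta$ is the desired statistic for that
batch and $N$ is noise created by the randomization. Exactness survives if $N$ is
replaced by any independent standard normal variable. We use the one produced, in
the same way, from the remaining batches. With suitable batch sizes almost all the
noise is replaced by signal.

Several ingredients are known. The test for one batch is of Schlag's type. The
nesting of tests follows the conditional error principle of M\"uller and Sch\"afer
(2001) and the recursive combination tests of Brannath et al.\ (2002).
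Martinez-Taboada and Ramdas (2026) compose monotone maps of $[0,1]$, one per
observation, and invert them backwards to obtain valid $p$-values for the mean of a
single bounded sample. What we add is the use of the conditional law of a
randomized test as the map, which removes the cost of pairing, together with the
upper and lower bounds on the resulting error.

Section \ref{est} linearizes the DPD statistic and relates it to pairwise
differences. Section \ref{test} defines $S^*$ and states its properties. Section
\ref{num} treats computation and efficiency, and Section \ref{conc} concludes. The
theorems are proved in the Appendix.

\section{The Minimum DPD Estimator: Linear Approximation}\label{est}

We label the samples so that $m=n_1\le n_2$, and write $n_*=n_1n_2/(n_1+n_2)$, so
that $m/2\le n_*\le m$. The letters $C,c$ denote positive constants which do not
depend on the sample sizes, and $\Phi$ is the standard normal distribution
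function. For $\beta>0$ put
\[
\kappa=\frac{\beta}{(1+\beta)^{3/2}},\qquad
v(\beta)=\Big(1+\frac{\beta^2}{1+2\beta}\Big)^{3/2},
\]
\[
\psi_1(x)=xe^{-\beta x^2/2},\qquad \psi_2(x)=(x^2-1)e^{-\beta x^2/2}+\kappa .
\]
The minimum DPD estimator (MDPDE) $(\hat\mu_1,\hat\mu_2,\hat\sigma)$ minimizes
\begin{equation}\label{obj}
\sigma^{-\beta}\Big\{\kappa-\frac1{n_1+n_2}\Big(\sum_i
e^{-\beta(X_i-\mu_1)^2/2\sigma^2}+\sum_j e^{-\beta(Y_j-\mu_2)^2/2\sigma^2}\Big)\Big\}.
\end{equation}
When the minimizer is absent or not unique, any equivariant convention that ignores
the order of the observations may be used. With
$D=(\hat\mu_1-\hat\mu_2)/\hat\sigma$, the statistic of Basu et al.\ (2015) is
\begin{equation}\label{Sg}
S_\gamma=\frac{2n_*(1+\gamma)}{\gamma\,v(\beta)}
\Big[1-\exp\Big\{-\frac{\gamma D^2}{2(1+\gamma)}\Big\}\Big],
\end{equation}
read as a limit when $\gamma=0$. Let $T_\gamma=\mathrm{sign}(D)\sqrt{S_\gamma}$,
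let $p_\gamma=2\Phi(-|T_\gamma|)$ be the $p$-value, and let
\[
\Lambda_\beta=\sqrt{n_*}\,(1+2\beta)^{3/4}
\Big\{\frac1{n_1}\sum_i\psi_1(X_i)-\frac1{n_2}\sum_j\psi_1(Y_j)\Big\}.
\]
The next theorem covers two standard normal populations, and also the perturbations
needed for our lower bound.

\begin{theorem}\label{lin}
Fix $0<\beta\le1$ and $0\le\gamma\le1$. There exist $\eta_0,C>0$ with the following
property. Let the populations $G_1,G_2$ be symmetric about $0$, with
$\|G_j-\Phi\|_\infty\le\eta_0$, $\int\psi_2\,dG_j=0$ and
$\int\psi_1'\,dG_j=(1+\beta)^{-3/2}$. Then, for all sample sizes,
\[
E\min\{1,|T_\gamma-\Lambda_\beta|\}\le Cm^{-1/2}.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

The score $\psi_1$ must be centred at the unknown common mean, and this is an
obstacle to exactness. Differences of observations need no centring. Consider the
rescaled DPD score
\[
\varphi_s(u)=\sqrt e\,(u/s)\,e^{-u^2/2s^2}\quad(s>0),\qquad\varphi_0=0 .
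\]
It is odd and bounded by $1$, so $E\varphi_s(X_i-Y_j)=0$ under $H_0^*$ for every
$s$. A Gaussian integral gives
\begin{equation}\label{conv}
E\varphi_s(x-Y)=\frac{\sqrt e\,s^2}{(s^2+\sigma^2)^{3/2}}\;
x\,e^{-x^2/2(s^2+\sigma^2)},\qquad Y\sim\N(0,\sigma^2).
\end{equation}
For $s^2=\sigma^2(1-\beta)/\beta$ the right side is a positive multiple of
$\psi_1(x/\sigma)$. Thus averaging over the partner in a pair recovers the
influence function of the MDPDE.

From now on $0<\beta<1$, unless stated otherwise. Let $d_0,d_1,d_2$ be the medians
of $|X-Y|$, $|X-X'|$ and $|Y-Y'|$, where primes denote independent copies. We use
the bandwidth
\begin{equation}\label{bw}
s^2=\frac{2(1-\beta)d_0^2+(1+\beta)|d_1^2-d_2^2|}{4\beta\,\{\Phi^{-1}(3/4)\}^2}.
\end{equation}
For normal populations with equal means this is
$\max(\sigma_1^2,\sigma_2^2)/\beta-\min(\sigma_1^2,\sigma_2^2)$, which is the value
above when the variances agree.

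\section{The Exact Distribution of the Recycled DPD Test Statistic}\label{test}

The statistic is defined in four steps.

\medskip\noindent\emph{Step 1 (batches).} Let $L=\lceil\log(m+2)\rceil$ and
$m_0=0$. For $k=1,2,\dots$ put $r_k=m-m_{k-1}$ and, as long as $r_k\ge L$,
\[
a_k=\max\{1,\lfloor\min(m_{k-1},r_k)/L\rfloor\},\qquad m_k=m_{k-1}+a_k,\qquad
\rho_k=\sqrt{a_k/r_k}.
\]
Let $K$ be the number of steps made. Batch $k$ consists of the $X_i$ with
$m_{k-1}<i\le m_k$ and the $Y_j$ with $m_{k-1}n_2/m<j\le m_kn_2/m$. If $b_k$ is the
number of these $Y_j$, then
\begin{equation}\label{sizes}
a_k\le b_k,\quad |b_k-a_kn_2/m|<1,\quad a_k\le1+m_{k-1},\quad
\rho_k^2\le1/L,\quad r_{K+1}<L.
\end{equation}
Let $\F_k$ be the $\sigma$-field generated by the first $k$ batches.

\medskip\noindent\emph{Step 2 (tuning from earlier batches).} Write $l=m_{k-1}$.
If $l<2$, put $h_k=0$ and $\hat\nu_k=0$. Otherwise estimate $d_0,d_1,d_2$ by the
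sample medians of $|X_i-Y_i|$ ($i\le l$), $|X_{2i-1}-X_{2i}|$ and
$|Y_{2i-1}-Y_{2i}|$ ($2i\le l$). Substitute them in (\ref{bw}) to get $\hat s_k$,
and put $h_k(x,y)=\varphi_{\hat s_k}(x-y)$ and
\[
\hat\nu_k=\frac1l\sum_{i\le l}\Big\{\frac1l\sum_{j\le l}h_k(X_i,Y_j)\Big\}^2
+\frac m{n_2}\cdot\frac1l\sum_{j\le l}\Big\{\frac1l\sum_{i\le l}h_k(X_i,Y_j)\Big\}^2 .
\]
In both cases let $t_k=\rho_k/\sqrt{\max(\hat\nu_k,2/L)}$. These quantities are
$\F_{k-1}$-measurable, and
\begin{equation}\label{tk}
\rho_k^2/2\le t_k^2\le L\rho_k^2/2\le1/2 .
\end{equation}

\noindent\emph{Step 3 (a randomized sign test).} For $X_i,Y_j$ in batch $k$ draw
independent signs $e_{ij}=\pm1$ with means $h_k(X_i,Y_j)$. Draw a uniformly random
injection $\pi$ from the $a_k$ indices $i$ to the $b_k$ indices $j$, and let
$W_k=\sum_ie_{i\pi(i)}$. Let $B$ be the distribution function of a sum of $a_k$
independent fair signs. With an independent $U$ uniform on $(0,1)$ and an
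independent $N\sim\N(0,1)$, put
\[
\xi_k=\Phi^{-1}\big\{(1-U)B(W_k-)+UB(W_k)\big\},\qquad
V_k=t_k\xi_k+\sqrt{1-t_k^2}\,N .
\]
Only the conditional distribution function $H_k(z)=P(V_k\le z\mid\F_k)$ is
retained. It is a function of the data alone.

\medskip\noindent\emph{Step 4 (recycling).} Draw $Z_K\sim\N(0,1)$ independently of
the data, and put
\begin{equation}\label{rec}
Z_{k-1}=H_k^{-1}\{\Phi(Z_k)\},\qquad k=K,\dots,1 .
\end{equation}
The \emph{recycled DPD statistic} is $S^*=Z_0^2$, with $p$-value
$p^*=2\Phi(-|Z_0|)$. It is unchanged by a common shift or rescaling of the data.

\begin{theorem}\label{exact}
Under $H_0^*$, for all $n_1,n_2\ge1$,
\[
Z_0\sim\N(0,1)\qquad\text{and}\qquad S^*\sim\chi^2(1).
\]
More generally, for arbitrary independent observations, with
$\theta=\sup_{i,j,s}|E\varphi_s(X_i-Y_j)|$,
\begin{equation}\label{stab}
\sup_x\big|P(S^*>x)-P(\chi^2(1)>x)\big|\le2\theta\sqrt{2Lm}.
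\end{equation}
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Hence the critical region $S^*>\chi^2_\alpha(1)$ has size exactly $\alpha$. If the
law of each observation is moved away from a configuration in $H_0^*$ by at most
$\varepsilon$ in total variation, then $\theta\le4\varepsilon$. So (\ref{stab})
also controls the level, in finite samples, under contamination of any form.

We turn to efficiency. For two i.i.d.\ samples satisfying $H_0^*$, take $s$ from
(\ref{bw}) and put
\[
h(x,y)=\varphi_s(x-y),\qquad g_1(x)=Eh(x,Y),\qquad g_2(y)=Eh(X,y),
\]
with $\tau_1^2=Eg_1(X)^2$ and $\tau_2^2=Eg_2(Y)^2$. Call the pair of populations
\emph{regular} if $d_0,\tau_1,\tau_2>0$ and if each of the three distribution
functions defining $d_0,d_1,d_2$ is at most $\frac12-cu$ at $d_i-u$ and at least
$\frac12+cu$ at $d_i+u$, for $0<u\le c$.

Normal populations with a common mean are regular. They stay regular under
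contamination of any proportion below $1/2$ that preserves $H_0^*$. Indeed, the
normal components give the growth condition and $d_0>0$, and $g_1,g_2$ are
nonconstant analytic functions. Define
\[
\Lambda=\frac{n_1^{-1}\sum_ig_1(X_i)+n_2^{-1}\sum_jg_2(Y_j)}
{\sqrt{\tau_1^2/n_1+\tau_2^2/n_2}} .
\]
This is the standardized H\'ajek projection of the average of $h$ over all
$n_1n_2$ pairs.

\begin{theorem}\label{eff}
For each regular pair of populations there is a constant $C$ such that, for all
sample sizes,
\[
E|Z_0-\Lambda|\le CL^{5/2}m^{-1/2}.
\]
\end{theorem}
\begin{proof}See Appendix.\end{proof}

\begin{corollary}\label{model}
For two normal populations with a common mean and a common variance,
\[
E|p^*-p_\gamma|\le CL^{5/2}m^{-1/2},
\]
where $C$ depends only on $\beta$ and $\gamma$. In particular $S_\gamma$ converges
in law to $\chi^2(1)$ whenever $m\to\infty$.
\end{corollary}
\begin{proof}
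By invariance we may take both populations to be $\N(0,1)$. Then (\ref{conv}) gives
$\Lambda=\Lambda_\beta$. The map $z\mapsto2\Phi(-|z|)$ is bounded and Lipschitz, so
Theorems \ref{lin} and \ref{eff} give the bound. Finally, $p^*$ is uniform by
Theorem \ref{exact}.
\end{proof}

The quantity $E|p^*-p_\gamma|$ is the probability that the two tests disagree,
averaged over all levels $\alpha\in(0,1)$. The next theorem shows that our bound
for it has the best possible exponent, even among conservative tests.

\begin{theorem}\label{lower}
Fix $0<\beta\le1$, $0\le\gamma\le1$ and $\delta>0$. There are $c,m_*>0$ with the
following property for $m\ge m_*$. Let $p$ be any $p$-value, randomized or not,
such that $P(p\le\alpha)\le\alpha$ for all $\alpha$ whenever both populations are
symmetric about $0$. Then, for two standard normal populations,
\[
E|p-p_\gamma|\ge c\,m^{-1/2-\delta}.
\]
\end{theorem}
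\begin{proof}See Appendix.\end{proof}

We next describe the power for normal populations with fixed variances
$\sigma_1^2,\sigma_2^2$. With
$s^2=\max(\sigma_1^2,\sigma_2^2)/\beta-\min(\sigma_1^2,\sigma_2^2)$, put
\[
\beta_1=\frac{\sigma_1^2}{s^2+\sigma_2^2},\qquad
\beta_2=\frac{\sigma_2^2}{s^2+\sigma_1^2},\qquad\text{so that}\quad
\max(\beta_1,\beta_2)=\beta .
\]

\begin{corollary}\label{power}
Suppose that $m\to\infty$ and
\begin{equation}\label{ncp}
\frac{(\mu_1-\mu_2)^2}{v(\beta_1)\sigma_1^2/n_1+v(\beta_2)\sigma_2^2/n_2}
\to\lambda<\infty .
\end{equation}
Then $S^*$ converges in law to the $\chi^2(1)$ distribution with noncentrality
$\lambda$. If $\sigma_1=\sigma_2$, then also $S^*-S_\gamma\to0$ in probability.
\end{corollary}
\begin{proof}
Take $\mu_2=0$. Then $\mu_1=O(m^{-1/2})$, so the alternatives are contiguous to
$\mu_1=\mu_2=0$. Therefore $Z_0-\Lambda\to0$ in probability, and likewise
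$T_\gamma-\Lambda\to0$ if $\sigma_1=\sigma_2$. Let $A=E\varphi_s'(X-Y)>0$, computed
under the null. Then $Eg_1'(X)=-Eg_2'(Y)=A$. By (\ref{conv}), $g_j$ is proportional
to the DPD score with parameter $\beta_j$ and scale $\sigma_j$, whence
$\tau_j^2=A^2\sigma_j^2v(\beta_j)$. Under the alternatives $\Lambda$ is a sum of
independent, uniformly small terms. Its variance tends to $1$ and its squared mean
to $\lambda$, and the central limit theorem completes the proof.
\end{proof}

\begin{theorem}\label{cons}
For fixed normal populations with $\mu_1\ne\mu_2$, $S^*\to\infty$ in probability as
$m\to\infty$.
\end{theorem}
\begin{proof}See Appendix.\end{proof}

Some randomization is needed for an exact continuous null law, since $H_0^*$
includes two equal point masses. If an upper bound on the level is enough, both the
randomization and the dependence on the order of the data can be removed. We use
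the quantile device of Meinshausen et al.\ (2009).

\begin{corollary}\label{derand}
Compute $p^*$ after shuffling each sample at random. Let
$\eta=\min(1/2,m^{-1/4})$, let $q$ be the lower $(1-\eta)$-quantile of $p^*$ given
the data, and put $\bar p=\min\{1,q/(1-\eta)\}$. Then $P(\bar p\le\alpha)\le\alpha$
under $H_0^*$ for all $\alpha,n_1,n_2$. In the setting of Corollary \ref{model},
$E|\bar p-p_\gamma|\le CL^{5/2}m^{-1/4}$.
\end{corollary}
\begin{proof}
For $\alpha<1$, the event $\bar p\le\alpha$ means that
$P\{p^*\le\alpha(1-\eta)\mid\text{data}\}\ge1-\eta$. By Theorem \ref{exact} and
Markov's inequality its probability is at most $\alpha$. Given the data, each of
the events $p^*\le q$ and $p^*\ge q$ has probability at least $\eta$. Hence
$\eta|q-p_\gamma|\le E(|p^*-p_\gamma|\mid\text{data})$. Now use
$|\bar p-q|\le2\eta$ and Corollary \ref{model}.
\end{proof}

The endpoints $\beta=0$ and $\beta=1$ can be included, without a rate. Construct
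$S^*$ with parameters $\beta^{(m)}\in(0,1)$ that tend to $\beta$ so slowly that the
bound of Theorem \ref{eff} at the standard normal pair tends to zero. Exactness is
unaffected, and $E(\Lambda_{\beta^{(m)}}-\Lambda_\beta)^2\to0$ by dominated
convergence. Also $T_\gamma-\Lambda_\beta\to0$ in probability, by Theorem \ref{lin}
for $\beta=1$ and by consistency of the pooled variance for $\beta=0$. Thus
$E|p^*-p_\gamma|\to0$.

\section{Numerical Aspects}\label{num}

\subsection{Computation}

The functions $H_k$ need not be evaluated. Repeat Step 3 independently $M$ times
for batch $k$, and let $Z_{k-1}$ be the $\lceil M\Phi(Z_k)\rceil$-th smallest of
the values of $V_k$. This replaces $H_k$ by an empirical distribution function
$\hat H_k$ with the same conditional mean. The proof of Theorem \ref{exact} uses
only that mean, so the test remains exact for every $M$. Under $H_0^*$ we have
$EH_k=\Phi$, and Jensen's inequality gives
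\[
E\int|\hat H_k-H_k|\,dz\le M^{-1/2}\int\sqrt{\Phi(1-\Phi)}\,dz .
\]
The proof of Theorem \ref{eff} then yields the additional term $CL^2M^{-1/2}$, so
$M=m$ preserves the rate. Only the signs $e_{i\pi(i)}$ have to be drawn, which
requires $O(Mm)$ random numbers in all.

\subsection{Comparison with Other Robust Tests}

The Wald-type test based on separate MDPDEs with parameter $\beta$ has the
noncentrality (\ref{ncp}) with $v(\beta)$ in place of both $v(\beta_j)$. Since $v$
is increasing and $\beta_j\le\beta$, the recycled test has at least the same local
power, for every variance ratio and allocation. Table \ref{tab} gives the Pitman
efficiencies relative to Welch's test that follow from (\ref{ncp}).

\begin{table}[h]
\centering
\caption{Pitman efficiencies for normal populations with $n_1=n_2$.}\label{tab}
\medskip
\begin{tabular}{lccc}\hline
 & $\beta=0.1$ & $\beta=0.25$ & $\beta=0.5$\\\hline
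Wald-type DPD test, any variances & 0.988 & 0.941 & 0.838\\
$S^*$ and $S_\gamma$, $\sigma_1^2=\sigma_2^2$ & 0.988 & 0.941 & 0.838\\
$S^*$, $\sigma_1^2=4\sigma_2^2$ & 0.990 & 0.951 & 0.865\\\hline
\end{tabular}
\end{table}

These are limiting values, and we have run no simulations. The level is exact at
every sample size, but our results do not exclude an appreciable loss of power in
small samples.

\section{Concluding Remarks}\label{conc}

The $\chi^2$ law of the two sample DPD test can be made exact over a nonparametric
null hypothesis, with no loss of local power. The smallest possible change in the
$p$-value is of order $m^{-1/2+o(1)}$. The best logarithmic factor remains open.

The proofs of Theorems \ref{exact} and \ref{eff} also apply, with $h_k=h$, to any
fixed kernel with $|h|\le1$ and the hypothesis $Eh(X,Y)=0$. Regularity then reduces
to $\tau_1,\tau_2>0$. The choice $h(x,y)=\mathrm{sign}(x-y)$ gives an exactly
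similar test of $P(X>Y)=P(X<Y)$, the nonparametric Behrens--Fisher hypothesis of
Brunner and Munzel (2000). That test is asymptotically equivalent to the
standardized Mann--Whitney statistic.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}
\item Basu, A., Harris, I. R., Hjort, N. L. and Jones, M. C. (1998). Robust and
efficient estimation by minimising a density power divergence. \emph{Biometrika}
85, 549--559.
\item Basu, A., Mandal, A., Martin, N. and Pardo, L. (2015). Robust tests for the
equality of two normal means based on the density power divergence. \emph{Metrika}
78, 611--634.
\item Brannath, W., Posch, M. and Bauer, P. (2002). Recursive combination tests.
\emph{J. Amer. Statist. Assoc.} 97, 236--244.
\item Brunner, E. and Munzel, U. (2000). The nonparametric Behrens--Fisher problem:
asymptotic theory and a small-sample approximation. \emph{Biom. J.} 42, 17--25.
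\item Canay, I. A., Romano, J. P. and Shaikh, A. M. (2017). Randomization tests
under an approximate symmetry assumption. \emph{Econometrica} 85, 1013--1030.
\item Chen, L. H. Y., Goldstein, L. and Shao, Q.-M. (2011). \emph{Normal
Approximation by Stein's Method}. Springer.
\item Chung, E. and Romano, J. P. (2013). Exact and asymptotically robust
permutation tests. \emph{Ann. Statist.} 41, 484--507.
\item Ghosh, A., Martin, N., Basu, A. and Pardo, L. (2018). A new class of robust
two-sample Wald-type tests. \emph{Int. J. Biostat.} 14. arXiv:1702.04552.
\item Goldstein, L. (2007). $L^1$ bounds in normal approximation. \emph{Ann.
Probab.} 35, 1888--1930.
\item Martinez-Taboada, D. and Ramdas, A. (2026). Gaussian-efficient testing by
betting on the mean of bounded data. arXiv:2608.21694.
\item Massart, P. (1990). The tight constant in the Dvoretzky--Kiefer--Wolfowitz
inequality. \emph{Ann. Probab.} 18, 1269--1283.
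\item Meinshausen, N., Meier, L. and B\"uhlmann, P. (2009). $p$-values for
high-dimensional regression. \emph{J. Amer. Statist. Assoc.} 104, 1671--1681.
\item M\"uller, H.-H. and Sch\"afer, H. (2001). Adaptive group sequential designs
for clinical trials. \emph{Biometrics} 57, 886--891.
\item Scheff\'e, H. (1943). On solutions of the Behrens--Fisher problem, based on
the $t$-distribution. \emph{Ann. Math. Statist.} 14, 35--44.
\item Schlag, K. H. (2008). A new method for constructing exact tests without
making any assumptions. Working paper, Universitat Pompeu Fabra.
\item Toulis, P. (2019). Asymptotic validity and finite-sample properties of
approximate randomization tests. arXiv:1908.04218.
\end{list}}

\section*{Appendix}

We write $d_W(F,G)=\int|F-G|\,dz=\int_0^1|F^{-1}-G^{-1}|\,du$ for the Wasserstein
distance. It is convex in each argument, it is not increased by convolving both
laws with a third, and
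$d_W\{\N(\mu,\sigma^2),\N(\mu',\sigma'^2)\}\le|\mu-\mu'|+|\sigma-\sigma'|$.
We use three published results, in which $C$ is an absolute constant.
\begin{itemize}
\item[(A)] The empirical distribution function of $n$ independent observations from
$G$ satisfies $P(\|\hat G-G\|_\infty>u)\le2e^{-2nu^2}$ (Massart, 1990).
\item[(B)] If the $\omega_i$ are independent and centred with
$\sum E\omega_i^2=1$, then the law of $\sum\omega_i$ is within
$C\sum E|\omega_i|^3$ of $\N(0,1)$ in $d_W$ (Chen et al., 2011, Chapters 3--4).
\item[(C)] Let $(c_{ij})$ be a real $b\times b$ matrix, $b\ge3$, with doubly centred
entries $\tilde c_{ij}$. For a uniform random permutation $\pi$, the sum
$W=\sum_ic_{i\pi(i)}$ has variance $\sigma^2=\sum\tilde c_{ij}^2/(b-1)$. If
$\sigma>0$, the law of $(W-EW)/\sigma$ is within
$C\sum|\tilde c_{ij}|^3/(b\sigma^3)$ of $\N(0,1)$ in $d_W$ (Goldstein, 2007; Chen
et al., 2011, Section 4.4).
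\end{itemize}
If $|c_{ij}|\le1$, then $|\tilde c_{ij}|\le4$, and (C) gives
\begin{equation}\label{comb}
d_W\{\text{law of }W,\ \N(EW,\mathrm{Var}\,W)\}\le C .
\end{equation}
This bound is trivial when $b\le2$ or $\sigma=0$.

\bigskip\noindent\textbf{Proof of Theorem \ref{lin}:}
Let $\hat G_j$ be the empirical distribution functions and
$R=\max_j\|\hat G_j-G_j\|_\infty$. By (A), $ER^2\le C/m$ and
$P(R>\eta_0)\le4e^{-2m\eta_0^2}$. It is therefore enough to show that
$|T_\gamma-\Lambda_\beta|\le C\sqrt m\,R^2$ when $R\le\eta_0$.

We first localize the estimator. The function
$x\mapsto e^{-\beta(x-\mu)^2/2\sigma^2}$ has total variation $2$. Its integral with
respect to $\hat G_j$ is thus within $4\eta_0$ of
\begin{equation}\label{gint}
\frac\sigma{\sqrt{\sigma^2+\beta}}\exp\Big\{-\frac{\beta\mu^2}{2(\sigma^2+\beta)}\Big\},
\end{equation}
uniformly in $(\mu,\sigma)$. After minimization over $\mu_1,\mu_2$, the objective
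(\ref{obj}) is within $4\eta_0\sigma^{-\beta}$ of
$f(\sigma)=\sigma^{-\beta}\{\kappa-\sigma/\sqrt{\sigma^2+\beta}\}$. For small
$\eta_0$ it is positive near $\sigma=0$, and it tends to $0$ as $\sigma\to\infty$.
Up to a positive factor and an additive constant, $f$ is the DPD between $\N(0,1)$
and $\N(0,\sigma^2)$. So its only minimizer is $\sigma=1$, and
$f(1)=-(1+\beta)^{-3/2}<0$.

It follows that a minimizer of (\ref{obj}) exists, and that $\hat\sigma$ is as close
to $1$ as we wish if $\eta_0$ is small. Each $\hat\mu_j$ maximizes its own integral
at $\sigma=\hat\sigma$, so by (\ref{gint}) it is as close to $0$ as we wish. These
statements are uniform in $n_1,n_2$.

The estimator solves
\[
\int\psi_1\Big(\frac{x-\mu_j}\sigma\Big)d\hat G_j=0\quad(j=1,2),\qquad
\sum_{j}\frac{n_j}{n_1+n_2}\int\psi_2\Big(\frac{x-\mu_j}\sigma\Big)d\hat G_j=0 .
\]
With $G_j$ in place of $\hat G_j$, these equations hold at $(0,0,1)$, and by symmetry
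their Jacobian there is diagonal. Its first two entries are $-(1+\beta)^{-3/2}$. The
third is within $C\eta_0$ of $-\int(x^2-1)^2e^{-\beta x^2/2}d\Phi<0$. Near $(0,0,1)$
the integrands and their first two parameter derivatives are uniformly bounded and
of uniformly bounded variation in $x$. Hence the empirical Jacobian stays close to
this diagonal matrix, and $|\hat\mu_1|+|\hat\mu_2|+|\hat\sigma-1|\le CR$. A Taylor
expansion of the first two equations now gives
\[
\hat\mu_j=(1+\beta)^{3/2}\int\psi_1\,d\hat G_j+O(R^2).
\]
Finally $D=\hat\mu_1-\hat\mu_2+O(R^2)$, and (\ref{Sg}) gives
$T_\gamma=\sqrt{n_*/v(\beta)}\,\{D+O(|D|^3)\}$. Since
$v(\beta)=(1+\beta)^3(1+2\beta)^{-3/2}$, the claim follows.
\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{exact}:}
Condition on $\F_{k-1}$ and on $\pi$, but not on batch $k$. The pairs
$(X_i,Y_{\pi(i)})$ are disjoint. So the $e_{i\pi(i)}$ are independent signs with
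means $E\varphi_s(X_i-Y_{\pi(i)})$, evaluated at a fixed $s\ge0$. Under $H_0^*$
these means vanish. Then $W_k$ has distribution function $B$, and both $\xi_k$ and
$V_k$ are standard normal. Hence
\begin{equation}\label{mean}
E\{H_k(z)\mid\F_{k-1}\}=\Phi(z).
\end{equation}
We claim that
\begin{equation}\label{cond}
Z_k\sim\N(0,1)\quad\text{given }\F_k,\qquad k=0,\dots,K .
\end{equation}
This is true for $k=K$. If it is true for $k$, then (\ref{rec}) gives
$P(Z_{k-1}\le z\mid\F_k)=H_k(z)$, and (\ref{mean}) proves it for $k-1$. The case
$k=0$ is the first assertion.

For general observations fix $z$, and put $u_0=\Phi(z)$ and
$u_k=H_k\{\Phi^{-1}(u_{k-1})\}$. By (\ref{rec}), $Z_0\le z$ if and only if
$\Phi(Z_K)\le u_K$. Thus
\begin{equation}\label{fwd}
P(Z_0\le z)=Eu_K,\qquad
u_k=E\Big[\Phi\Big(\frac{\Phi^{-1}(u_{k-1})-t_k\xi_k}{\sqrt{1-t_k^2}}\Big)
\,\Big|\,\F_k\Big].
\end{equation}
Let $\xi^\pm$ be the variable $\xi_k$ computed from independent signs with common
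mean $\pm\theta$. Given $\F_{k-1}$, $\xi_k$ lies stochastically between $\xi^-$ and
$\xi^+$, and so does $\N(0,1)$.

The Kullback--Leibler divergence of $\xi^+$ from $\N(0,1)$ is at most that of the
signs from fair signs, which is at most $a_k\theta^2$. The entropy inequality gives
$yE\xi^+\le a_k\theta^2+y^2/2$ for all $y>0$, so $E\xi^+\le\theta\sqrt{2a_k}$. By
the stochastic ordering, $E\xi^+$ equals the Wasserstein distance of $\xi^+$ from
$\N(0,1)$. The same bound holds for $\xi^-$ by symmetry.

The integrand in (\ref{fwd}) is monotone in $\xi_k$, with Lipschitz constant at most
$t_k/\sqrt\pi$. Its mean is $u_{k-1}$ when $\xi_k$ is standard normal. Using
(\ref{tk}), we obtain
\[
|E(u_k\mid\F_{k-1})-u_{k-1}|\le\theta t_k\sqrt{a_k}
\le\theta\sqrt{L/2}\,\frac{a_k}{\sqrt{r_k}}
\le\theta\sqrt{2L}\,(\sqrt{r_k}-\sqrt{r_{k+1}}).
\]
Summing over $k$ gives $|P(Z_0\le z)-\Phi(z)|\le\theta\sqrt{2Lm}$ for every $z$,
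which implies (\ref{stab}).
\hfill$\blacksquare$

\bigskip
For a regular pair put $\nu=\tau_1^2+(m/n_2)\tau_2^2\in[\tau_1^2,2]$ and
\[
\zeta_k=\frac1{\sqrt{\nu a_k}}\Big\{\sum_ig_1(X_i)+\frac m{n_2}\sum_jg_2(Y_j)\Big\},
\]
where the sums run over batch $k$. This variable is independent of $\F_{k-1}$, and
$E\zeta_k^2\le C$.

\begin{lemma}\label{batch}
For a regular pair, if $2/L\le\tau_1^2$, then for $k=1,\dots,K$,
\[
E\,d_W\{H_k,\ \N(\rho_k\zeta_k,\,1-\rho_k^2)\}\le C\rho_k\sqrt{L/a_k}.
\]
\end{lemma}

\begin{proof}
We drop the index $k$ from $a,b,t,\rho,\zeta,\xi,W,V,\hat\nu$, and write $E'$ for
expectation given $\F_{k-1}$. Let $\delta_k=\|h_k-h\|_\infty\le2$ and $l=m_{k-1}$.

\emph{(i) The tuning constants.} By regularity and (A), each of the three sample
medians differs from its target by more than $u$ with probability at most
$Ce^{-clu^2}$, for $0<u\le c$. Moreover $s>0$ and
$\|\varphi_s-\varphi_{s'}\|_\infty\le C|\log(s/s')|$. Hence
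$E\delta_k\le C(1+l)^{-1/2}$.

Replacing $h_k$ by $h$ changes $\hat\nu$ by at most $4\delta_k$. After this
replacement, the inner averages in $\hat\nu$ are within $l^{-1/2}$ of $g_1(X_i)$ and
$g_2(Y_j)$ in $L^2$. The averages of $g_j^2$ are within $l^{-1/2}$ of $\tau_j^2$.
Since $a\le1+l$, we get
\begin{equation}\label{tune}
E\delta_k+E|\hat\nu-\nu|\le Ca^{-1/2},
\end{equation}
which is trivial if $l<2$. Put $t_*=\rho/\sqrt\nu$. As $\nu\ge2/L$, we have
$t_*^2\le1/2$ and
\begin{equation}\label{tt}
|t-t_*|\le\frac{\rho\,|\hat\nu-\nu|}{\nu\sqrt{2/L}},\qquad\text{so that}\qquad
E|t-t_*|\le C\rho\sqrt{L/a}.
\end{equation}

\emph{(ii) Normal approximation given the signs.} Let $\mathcal E$ be generated by
$\F_k$ and the whole array $(e_{ij})$. Given $\F_{k-1}$, $\xi$ is standard normal and
$W=B^{-1}\{\Phi(\xi)\}$. This is the quantile coupling, so (B) gives
$E'|\xi-W/\sqrt a|\le Ca^{-1/2}$.

Let $\mu_W$ and $\sigma_W^2$ be the mean and variance of $W/\sqrt a$ given
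$\mathcal E$. Complete $(e_{ij})$ to a $b\times b$ matrix by rows of zeros. By
(\ref{comb}), the law of $W/\sqrt a$ given $\mathcal E$ is within $Ca^{-1/2}$ of
$\N(\mu_W,\sigma_W^2)$. Consequently
\begin{equation}\label{Vapp}
E'd_W\{\text{law of $V$ given }\mathcal E,\ \N(t\mu_W,\,1-t^2+t^2\sigma_W^2)\}
\le Cta^{-1/2}.
\end{equation}

\emph{(iii) The conditional mean.} We have $\mu_W=\sqrt a\,\bar e$, where $\bar e$ is
the average of the $e_{ij}$. Let $g_{1k},g_{2k}$ be the projections of $h_k$, defined
like $g_1,g_2$. Given $\F_{k-1}$ they are centred, and
$\|g_{jk}-g_j\|_\infty\le\delta_k$. The residuals
$e_{ij}-g_{1k}(X_i)-g_{2k}(Y_j)$ are bounded, centred and uncorrelated. Their
contribution to $\mu_W$ therefore has $L^2$ norm at most $Cb^{-1/2}$.

Replacing $g_{jk}$ by $g_j$ costs at most $2\delta_k$ in $L^2$, because the
differences are centred. Replacing the weight $1/b$ of the $Y_j$ by $m/(n_2a)$ costs
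at most $1/a$, by (\ref{sizes}). Thus
\begin{equation}\label{muW}
E'|\mu_W-\sqrt\nu\,\zeta|\le C(a^{-1/2}+\delta_k),\qquad E'\mu_W^2\le C .
\end{equation}

\emph{(iv) The conditional variance.} Let $A_1$ be the average of the squared row
means of the $a\times b$ array $(e_{ij})$, and $A_2$ that of the squared column
means. Then
\[
\sum_{i\ne i',\,j\ne j'}e_{ij}e_{i'j'}=a^2b^2\bar e^2-ab^2A_1-a^2bA_2+ab .
\]
For $b\ge2$, $E(W^2\mid\mathcal E)$ equals $a$ plus this sum divided by $b(b-1)$.
Hence
\[
\sigma_W^2=1+\frac{\mu_W^2-bA_1-aA_2+1}{b-1}.
\]
Given $\F_{k-1}$, the row and column means are within $a^{-1/2}$ of $g_{1k}(X_i)$ and
$g_{2k}(Y_j)$ in $L^2$. So $E'|A_j-\tau_j^2|\le C(a^{-1/2}+\delta_k)$. Also
$|a/b-m/n_2|\le1/b$. Together with (\ref{muW}) this gives
\begin{equation}\label{sigW}
E'|\sigma_W^2-(1-\nu)|\le C(a^{-1/2}+\delta_k),
\end{equation}
which is trivial if $b=1$.

\emph{(v) Conclusion.} Since $\rho=t_*\sqrt\nu$,
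\begin{align*}
|t\mu_W-\rho\zeta|&\le t|\mu_W-\sqrt\nu\,\zeta|+|t-t_*|\sqrt\nu\,|\zeta|,\\
|(1-t^2+t^2\sigma_W^2)-(1-\rho^2)|&\le t^2|\sigma_W^2-1+\nu|+\nu|t^2-t_*^2| .
\end{align*}
Both variances in the second line are at least $1/2$, so their square roots differ by
no more than they do. The law $H_k$ is a mixture, given $\F_k$, of the laws of $V$
given $\mathcal E$. By convexity of $d_W$ and (\ref{Vapp})--(\ref{sigW}),
\[
E'd_W\{H_k,\N(\rho\zeta,1-\rho^2)\}\le Ct(a^{-1/2}+\delta_k)+C|t-t_*| .
\]
Use $t\le\rho\sqrt{L/2}$, take expectations, and apply (\ref{tune}) and (\ref{tt}).
\end{proof}

\noindent\textbf{Proof of Theorem \ref{eff}:}
Both $Z_0$ and $\Lambda$ have mean $0$ and variance $1$. By enlarging $C$ we may
therefore assume that $2/L\le\tau_1^2$. Put
\[
\Delta_k=Z_{k-1}-\rho_k\zeta_k-\sqrt{1-\rho_k^2}\,Z_k .
\]
By (\ref{cond}), $\Phi(Z_k)$ is uniform given $\F_k$. The variables $Z_{k-1}$ and
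$\rho_k\zeta_k+\sqrt{1-\rho_k^2}\,Z_k$ are the quantiles of $H_k$ and of
$\N(\rho_k\zeta_k,1-\rho_k^2)$ at this uniform level. So $E|\Delta_k|$ is exactly the
quantity bounded in Lemma \ref{batch}.

Multiply $\Delta_k$ by $\sqrt{r_k/m}$, and use $r_k\rho_k^2=a_k$ and
$r_k(1-\rho_k^2)=r_{k+1}$. The sum over $k$ telescopes:
\[
Z_0=\sum_{k=1}^K\sqrt{\frac{a_k}m}\,\zeta_k+\sum_{k=1}^K\sqrt{\frac{r_k}m}\,\Delta_k
+\sqrt{\frac{r_{K+1}}m}\,Z_K .
\]
The first sum is $\Lambda$ without the terms of the unused observations. There are
fewer than $L$ unused $X_i$ and at most $Ln_2/m+1$ unused $Y_j$, so those terms have
$L^2$ norm at most $C\sqrt{L/m}$. The last term obeys the same bound. By Lemma
\ref{batch}, each term of the second sum has mean absolute value at most
$C\sqrt{L/m}$. Hence
\[
E|Z_0-\Lambda|\le C(K+1)\sqrt{L/m}.
\]
It remains to count the batches. At most $4L$ of them have
$\min(m_{k-1},r_k)<2L$. Each of the others has $a_k\ge\min(m_{k-1},r_k)/(2L)$, and so
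multiplies the ratio $m_{k-1}/r_k$ by at least $1+1/(2L)$. This ratio is increasing
in $k$ and lies in $[1/m,m]$ for $k\ge2$. Therefore $K\le CL^2$.
\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{lower}:}
The function $\psi_1^2$ is not in the linear span of $1,\psi_2,\psi_1'$. Let $g$ be
its residual after projection on this span in $L^2(\Phi)$, scaled so that
$\int g\psi_1^2\,d\Phi=1$. Then $g$ is even and bounded. Let $\eta=A/\sqrt m$, with
$A$ to be chosen, and let $E_\eta$ denote expectation under the populations
\[
dG_1=(1+\eta g)\,d\Phi,\qquad G_2=\Phi .
\]
For large $m$ these satisfy the conditions of Theorem \ref{lin}. Under them
$\Lambda_\beta$ is centred, with variance
\[
\varsigma^2=1+\eta(1+2\beta)^{3/2}n_*/n_1\in[1+\eta/2,\,2].
\]
For $N\sim\N(0,1)$ we have
$E\,2\Phi(-\varsigma|N|)=(2/\pi)\arctan(1/\varsigma)\le1/2-c\eta$. Theorem \ref{lin}
and (B) then give
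\[
E_\eta p_\gamma\le1/2-c\eta+Cm^{-1/2},
\]
with $c,C$ independent of $A$. Both populations are symmetric, so
$E_\eta p\ge1/2$. Choosing $A=(C+1)/c$, we obtain $E_\eta|p-p_\gamma|\ge m^{-1/2}$.

Let $\ell=\prod_{i\le m}\{1+\eta g(X_i)\}$ be the likelihood ratio with respect to
two standard normal populations. For fixed $q>1$, since $\int g\,d\Phi=0$, we have
$E\ell^q\le(1+C_q\eta^2)^m\le e^{C_qA^2}$. Take $q=1+1/(2\delta)$. H\"older's
inequality and $|p-p_\gamma|\le1$ give
\[
m^{-1/2}\le E(\ell\,|p-p_\gamma|)\le C_\delta\,(E|p-p_\gamma|)^{1/(1+2\delta)},
\]
which is the assertion.
\hfill$\blacksquare$

\bigskip\noindent\textbf{Proof of Theorem \ref{cons}:}
Changing the sign of all data changes the law of $Z_0$ into that of $-Z_0$, so we may
assume $\mu_1>\mu_2$. Fix $z$ and use the notation of (\ref{fwd}). We must show that
$Eu_K\to0$.

By (\ref{conv}), $E\varphi_s(X-Y)>0$ for all $s>0$. Hence, given $\F_{k-1}$, $\xi_k$
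is stochastically at least standard normal. For increasing convex $f$, Jensen's
inequality then gives
\[
E\{f(u_k)\mid\F_{k-1}\}\le E\{f(u_k')\mid\F_{k-1}\},\qquad
u_k'=\Phi\Big(\frac{\Phi^{-1}(u_{k-1})-t_kN}{\sqrt{1-t_k^2}}\Big),
\]
where $N$ is an independent standard normal variable. Given $\F_{k-1}$, $u_k'$ has
mean $u_{k-1}$ and variance at most $t_k^2$. The choice $f(u)=u$ shows that $(u_k)$
is a supermartingale. The choice $f(u)=(u-u_0)_+^2$ shows that
$Ef(u_k)\le Ef(u_{k-1})+Et_k^2$.

Let $j$ be the first index with $m_{j-1}\ge m/L^2$. For large $m$ we have $j\le K$,
$m_{j-1}\le2m/L^2$ and $a_j\ge m/(2L^3)$. By (\ref{tk}),
\[
\sum_{k<j}t_k^2\le\frac{L\,m_{j-1}}{2(m-m_{j-1})}\to0 .
\]
So $u_{j-1}\le(1+u_0)/2$ with probability tending to one.

The bandwidth $\hat s_j$ converges in probability to a positive limit. With
probability tending to one, the signs in batch $j$ therefore have mean at least $2c$
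given $\F_{j-1}$, for some $c>0$, and $W_j\ge ca_j$. On this event Hoeffding's
inequality for fair signs gives $1-\Phi(\xi_j)\le e^{-c^2a_j/2}$. So
$\xi_j\ge c'\sqrt{a_j}$ for large $m$. Since $t_j^2\ge a_j/(2m)$, it follows that
$t_j\xi_j\ge c''\sqrt m/L^3\to\infty$. By (\ref{fwd}), $Eu_j\to0$, and
$Eu_K\le Eu_j$.
\hfill$\blacksquare$

\end{document}
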